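# WEAKLY TRAINING A 2-TOKEN ATTENTION IS AS HARD AS TRAINING ANY TRANSFORMER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work starts from the paper "Training a 2-token attention is NP-hard." It concerns a softmax head with scalar query, key, and value, and shows that fitting two-token data is NP-hard, either exactly or with mean squared loss below about $10^{-9}$. We determine the complexity of merely doing better than chance with the same head. Distinguishing $\pm1$-labeled data that the head fits exactly from data on which no weights reach accuracy $1/2+\varepsilon$ is complete for $\exists\mathbb R^<_{\exp}$, the strict existential theory of the reals with exponentiation. This holds even for inverse-polynomial $\varepsilon$. In particular the problem is $\exists\mathbb R$-hard, and training a transformer of any size below any prescribed loss reduces to it in polynomial time. On some datasets with an exact fit, reaching 51% accuracy requires two weights whose ratio is a tower of exponentials of polynomial height. All results are unconditional.

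## 1 INTRODUCTION

Blum and Rivest (1988) proved that training a 3-node network is NP-complete. Anonymous (2026) recently found a counterpart for attention: training is NP-hard for a single softmax head with scalar query, key, and value on two-token sequences. That result leaves two questions. One is the complexity of the problem, for which even membership in NP was left open. The other is whether a useful fit is easier to find than a perfect one. The proved gap in mean squared loss is $1/896{,}000{,}000$, which would allow an efficient algorithm to get closer to the optimum than any application needs.

We show that every nontrivial level of fit has the same complexity, and we identify it. For each $\varepsilon>0$, separating data with an exact fit from data on which all weights have accuracy below $1/2+\varepsilon$ is $\exists\mathbb R^<_{\exp}$-complete (Theorem 1). In the second case the mean squared loss exceeds $1-2\varepsilon$, while the zero predictor has loss $1$. Both gaps are the largest possible. The result is a PCP theorem for real exponentiation, with perfect completeness and optimal soundness, whose verifier is the attention head.

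The class $\exists\mathbb R^<_{\exp}$ contains $\exists\mathbb R$ and the training problem for deep transformers. Hence a procedure that trains the smallest head to 51% accuracy, even only on data that admit an exact fit, would train every transformer to any loss strictly above the optimum (Theorem 2). Moreover, no such procedure that outputs rational or floating-point weights runs in elementary time (Theorem 3). This lower bound needs no complexity assumption.

The proof arranges samples in pairs that have opposite labels and differ by one fixed vector $G$. Classifying a pair correctly forces an equation to hold up to an error proportional to the value of $G$. That value is itself a variable of the equations, and they force it to be extremely small relative to the other values. Thus any weights that beat chance also certify their own precision. The main difficulty is that we know only an $\varepsilon$ fraction of the pairs to be classified correctly, so no sample can be relied on to normalize a weight or to keep queries, keys, and values from interfering. We place the pairs on five-dimensional grids and show that every dense subset of a grid suffices.

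### 1.1 RELATED WORK

Exact training is $\exists\mathbb R$-complete for linear and ReLU networks (Abrahamsen et al., 2021; Bertschinger et al., 2023). The first of these papers asks whether approximate training is also hard. Hankala et al. (2024) prove $\exists\mathbb R_{\exp}$-completeness for sigmoid networks whose architecture is part of the input, and they define the strict class used here. Schachter (2026) encodes the existential theory with base-two exponentiation in zero-loss training, using three tokens and a growing number of heads. Feng (2026) relates verification of two-position attention to exponential feasibility. We know of no earlier $\exists\mathbb R$-hardness result for neural network training with a constant gap in accuracy.

The closest gap result is the PCP theorem of Stade (2026): for some constant $\varepsilon>0$, separating satisfiable systems of simple real constraints from those that are at most $(1-\varepsilon)$-satisfiable is $\exists\mathbb R$-hard. Stade also shows that nearly satisfying assignments can need superpolynomially many bits. Dorfer et al. (2026) carry hardness of approximation to geometric problems. Our theorem admits exponentiation, reaches the threshold of random guessing, and gives a nonelementary bit bound. At the level of NP, Khot and Saket (2011) reach that threshold for intersections of two halfspaces.

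Two of our devices are borrowed. Oppositely labeled pairs encode approximate linear equations in Guruswami and Raghavendra (2009) and Feldman et al. (2009). Combining equations by polynomial evaluation is standard in linear PCPs (Gennaro et al., 2013).

### 1.2 HARDNESS VERSUS DECIDABILITY

Theorem 1 shows that neither exact nor approximate softmax fitting is in NP unless $\mathrm{NP}=\exists\mathbb R$. By contrast, exact fitting of a scalar hardmax head is in NP (Anonymous, 2026). That paper also proves softmax fitting decidable under Schanuel's conjecture, by way of the full theory of $\mathbb R_{\exp}$. Theorem 4 gives a converse: an algorithm for our gap problem would decide that whole theory. Feng (2026) describes an announced, unrefereed proof of Schanuel's conjecture. If it is confirmed, the gap problem is decidable. Theorems 1–3 are unaffected either way.

## 2 MODEL AND WEAK-FIT DECISION PROBLEM

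This section fixes the head, the measure of progress, and the source problem. We write $[T]=\{1,\dots,T\}$.

### 2.1 SCALAR ATTENTION ON TWO TOKENS

The parameters are three rows $\Theta=(W_{\rm Q},W_{\rm K},W_{\rm V})$ in $\mathbb R^{1\times n}$. Write $q,k,v$ for the corresponding linear functionals. As in Anonymous (2026), the head maps $X$ to $W_{\rm V}X\,\mathrm{softmax}(X^\top W_{\rm Q}^\top W_{\rm K}X)$, with softmax taken in each column. For $X=[a,b]$, output column $c$ is

$$f_c(X;\Theta)=\frac{e^{s}v(a)+v(b)}{e^{s}+1},\qquad s=\begin{cases}q(a-b)\,k(a),&c=1,\\ q(a-b)\,k(b),&c=2.\end{cases}\tag{1}$$

Our soundness argument treats each column alone. It therefore also covers a causal head supervised only at the last position.

### 2.2 THE WEAK-FIT PROBLEM

A *labeled dataset* is a list $(X_t,y_t)_{t=1}^N$ with $X_t\in\mathbb Q^{n\times2}$ and $y_t\in\{\pm1\}$. An *exact fit* has output $(y_t,y_t)$ on every $X_t$. The *advantage* of $\Theta$ is

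$$\mathrm{adv}(\Theta)=\max_{c,\theta}\Big|\frac1N\sum_{t=1}^N y_t\,\mathrm{sgn}\big(f_c(X_t;\Theta)-\theta\big)\Big|,$$

where $\theta$ ranges over reals different from all outputs. Thresholding either column gives accuracy at most $(1+\mathrm{adv}(\Theta))/2$.

**Problem** (SOFTMAX-WEAK-FIT$_\varepsilon$).

**Input:** *A labeled dataset.*

**Output:** *Decide whether some real $\Theta$ has $\mathrm{adv}(\Theta)\ge\varepsilon$.*

Small advantage also rules out progress on squared loss.

**Proposition 1.** *The mean squared loss of either column is at least $1-2\,\mathrm{adv}(\Theta)$.*

*Proof.* Clipping $z$ to $[-1,1]$ gives $\bar z=\frac12\int_{-1}^1\mathrm{sgn}(z-\theta)\,d\theta$. For $y=\pm1$ we have $(z-y)^2\ge(\bar z-y)^2\ge1-2y\bar z$. Average over the samples. □

### 2.3 SOURCE PROBLEM: STRICT EXPONENTIAL SENTENCES

A *strict sentence* has the form $\phi=\exists z\,\psi(z)$. Here $\psi$ is built with $\wedge$ and $\vee$ from strict inequalities between terms in the variables and $0,1,+,-,\times,\exp$. The class $\exists\mathbb R^<_{\exp}$ consists of the problems that reduce in polynomial time to the truth of strict sentences over $\mathbb R$. It contains $\exists\mathbb R$, since strict polynomial inequalities are already complete for that class (Schaefer & Štefankovič, 2017).

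Our reduction starts from a homogeneous normal form in which the last variable sets the error tolerance.

**Lemma 1** (Normal form). *Given a strict sentence $\phi$ of length $p$ and an integer $T\ge3$, one can compute in time $\mathrm{poly}(p,T)$ a set $\mathcal F$ of rational quadratic forms in $x=(x_0,\dots,x_m)$, a map $\pi:[T]^2\to[m]$, and a rational $\delta_0\in(0,1/2]$ with the following properties.*

*(a) If $\phi$ is true, then $\mathcal F$ has a common zero with $\|x\|_\infty=x_0=1$ and $x_m>0$, and there are reals $\lambda_1,\lambda_2$, $r>0$, and $\kappa_j\ne0$ such that*
$$x_{\pi(i,j)}=r\exp\big((i\lambda_1+i^2\lambda_2)\kappa_j\big)\qquad\text{for all }i,j\in[T].$$

*(b) If $\|x\|_\infty=1$ and $|F(x)|\le1/2$ for all $F\in\mathcal F$, then $|x_0|\ge2/3$.*

*(c) Let $\|x\|_\infty=1$, $x_m\ne0$, and $|F(x)|\le\delta_0|x_m|$ for all $F\in\mathcal F$. Let $\lambda_1,\lambda_2\in\mathbb R$. Suppose that each of $p+1$ indices $j$ has reals $r_j,\kappa_j$ and three indices $i$ with*
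$$\big|x_{\pi(i,j)}-r_j\exp\big((i\lambda_1+i^2\lambda_2)\kappa_j\big)\big|\le\delta_0|x_m|.\tag{2}$$
*Then $\phi$ is true. It has a witness whose coordinates are explicit ratios of quadratic monomials in $x$, and at which every term of $\phi$ has absolute value at most $|x_0/x_m|$.*

The construction replaces $\exp z$ by a power of $1+\omega z$, with $\omega$ a tiny variable. Condition (2) checks that all exponentials use the same power. Appendix A gives the proof.

## 3 SOFTMAX WEAK-FIT IS $\exists\mathbb R^<_{\exp}$-COMPLETE

**Theorem 1** (Exact fit versus chance). *Given a strict sentence $\phi$ and $\varepsilon\in(0,1]$ with $1/\varepsilon$ an integer, one can construct in time $\mathrm{poly}(|\phi|,1/\varepsilon)$ a labeled dataset $\mathcal D_{\phi,\varepsilon}$, with input entries in $[-1,1]$, such that*

- *if $\phi$ is true, then $\mathcal D_{\phi,\varepsilon}$ has an exact fit;*
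- *if $\phi$ is false, then $\mathrm{adv}(\Theta)<\varepsilon$ for every real $\Theta$.*

*For every fixed rational $\varepsilon\in(0,1]$,* SOFTMAX-WEAK-FIT$_\varepsilon$ *is $\exists\mathbb R^<_{\exp}$-complete, even when yes-instances are promised to have an exact fit.*

Taking $\varepsilon=1/|\phi|$ gives hardness at advantage $N^{-c}$ for an absolute constant $c>0$.

### 3.1 THE REDUCTION

Put $p=|\phi|$ and apply Lemma 1 with $T=T_1=16(p+2)/\varepsilon$. Set
$$J=2(m+1)+|\mathcal F|,\qquad T_2=16m/\varepsilon,\qquad T_3=4J/\varepsilon.$$
We turn the normal form into *tests*, each test into *probes*, and each probe into samples.

The token space has one coordinate for each name below, where $i,j\in[T_1]$ and $l\in[T_2]$.

| Kind | Names | Read from |
|---|---|---|
| Value | $x_f$ and $Z^{ij}_{fg}=Z^{ij}_{gf}$ for $0\le f,g\le m$; two spare names per probe | $W_{\rm V}$ |
| Query | $\lambda_1,\ \lambda_2,\ \mu_{jl}$ | $W_{\rm Q}$ |
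| Key | $\kappa_j$ | $W_{\rm K}$ |

A linear form in these names is a token. Parameters $\Theta$ assign a number to each name by the last column. All other entries of $\Theta$ are arbitrary. Let $G$ be the basis token of $x_m$.

**Tests.** There is one test for each triple $(i,j,l)$. Its query token is $Q=\mu_{jl}-i\lambda_1-i^2\lambda_2$, its key token is $K=\kappa_j$, and its odds are $\rho=\exp(q(Q)k(K))$. Write $Z=Z^{ij}$, and let $\langle F,Z\rangle$ be the result of replacing each $x_fx_g$ in $F$ by $Z_{fg}$. The test has $J$ equations.

| Group | Equation | Count |
|---|---|---|
| 1 | $\rho x_f-\sum_{g=0}^m(4l)^{-g}Z_{fg}=0$ | $m+1$ |
| 2 | $(1+\rho)(Z_{\pi(i,j),f}-x_f)=0$ | $m+1$ |
| 3 | $(1+\rho)\langle F,Z\rangle=0$ | $\lvert\mathcal F\rvert$ |

Each has the form $\rho\,v(A)+v(B)=0$ for tokens $A,B$ supported on value coordinates. Such an equation *holds within $\delta$* if
$$v(G)\ne0\qquad\text{and}\qquad|\rho\,v(A)+v(B)|\le\delta\,|v(G)|\,(1+\rho).$$
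A test holds within $\delta$ if all its equations do.

**Probes.** Let $(A_\nu,B_\nu)$, $0\le\nu<J$, be the equations of a test. For each $u\in[T_3]$, the test has a probe consisting of the single equation with $A=\sum_\nu u^\nu A_\nu$ and $B=\sum_\nu u^\nu B_\nu$.

**Samples.** Let $H,H'$ be the basis tokens of a probe's spare names. Integers $M$ and $L$ will be fixed in Section 3.2. For $\tau=(\tau_0,\dots,\tau_4)\in[M]^5$, put
$$a(\tau)=\tau_0K+\frac{Q}{\tau_0}+\sum_{i=1}^4\tau_ia_i,\qquad b(\tau)=\tau_0K+\sum_{i=1}^4\tau_ib_i,$$
with the following directions.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_i$ | $Q$ | $LA$ | $LG$ | $LH'$ |
| $b_i$ | $Q$ | $LB$ | $LH$ | $LG$ |

For every probe and every $\tau$, the dataset contains the pair of samples
$$[\,a(\tau)+hG,\ b(\tau)+hG\,]\quad\text{with label }h,\qquad h=\pm1.\tag{3}$$
Thus $N=2T_1^2T_2T_3M^5$. Rescaling all tokens into $[-1,1]^n$ by a common factor only rescales the parameters, so we ignore it below.

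### 3.2 SOUNDNESS

Fix $\Theta$, a column, and a threshold $\theta$. Call $\tau$ *split* if the two outputs in (3) lie strictly on opposite sides of $\theta$. The Probe Lemma turns split points into an approximate equation, and the Test Lemma turns such equations into a witness for $\phi$.

A *box* is a product of five 7-element subsets of $[M]$. Erdős (1964) proved that, for large $\nu$, every 5-uniform hypergraph with $\nu$ vertices and more than $\nu^{5-1/7^4}$ edges contains a complete 5-partite hypergraph with seven vertices in each part. Applying this with $\nu=5M$ gives an absolute integer $c_0$ such that, for $M=(2/\varepsilon)^{c_0}$, every subset of $[M]^5$ of density at least $\varepsilon/8$ contains a box. We fix this $M$.

**Lemma 2** (Probe Lemma). *There is an absolute integer $c_1$ with the following property. Let $0<\delta\le1$ and $L\ge M^{c_1}/\delta$. If at least an $\varepsilon/2$ fraction of a probe's grid points are split, then its equation holds within $\delta$.*

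*Proof.* In this proof $O(\cdot)$ hides an absolute power of $M$, independent of $L$, $\Theta$, and $\theta$. Choosing $c_1$ large makes every factor $O(1/L)$ below at most $1/2$.

Put
$$\gamma=v(G),\quad s=q(Q)k(K),\quad\alpha(\tau)=v(a(\tau))-\theta,\quad\beta(\tau)=v(b(\tau))-\theta.$$
Let $q_i=q(a_i-b_i)$. For the first column let $k_i=k(a_i)$ and $\iota=1$. For the second let $k_i=k(b_i)$ and $\iota=0$. In both cases $k_1=k(Q)$, and the score of $[a(\tau),b(\tau)]$ in (1) is
$$\sigma(\tau)=\Big(\frac{q(Q)}{\tau_0}+\sum_iq_i\tau_i\Big)\Big(\tau_0k(K)+\frac{\iota k_1}{\tau_0}+\sum_ik_i\tau_i\Big).\tag{4}$$
For real $h$, the output on (3) minus $\theta$ has the sign of
$$(\alpha+h\gamma)\exp\big(\sigma+h\,q(a(\tau)-b(\tau))\,k(G)\big)+(\beta+h\gamma).\tag{5}$$

The functions $\alpha,\beta,\sigma$ are Laurent polynomials with exponents from $-2$ to $1$ in $\tau_0$ and from $0$ to $2$ in the other variables. For such a function $f$, let $\|f\|$ be its largest absolute coefficient. Then $|f|=O(\|f\|)$ on $[1,M]^5$. Interpolation in each variable gives $C=O(1)$ such that every box contains a point with $|f|\ge\|f\|/C$.

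*Step 1: a good box.* The coefficient of $\tau_3$ in $\alpha$ and that of $\tau_4$ in $\beta$ both equal $L\gamma$. Hence $\|\alpha\|,\|\beta\|\ge L|\gamma|$. Both norms are positive, since otherwise $\gamma=0$ and the sign of (5) would not depend on $h$.

The points with $|\alpha|<\|\alpha\|/C$ contain no box, so their density is below $\varepsilon/8$. The same holds for $\beta$. Therefore some box $\mathcal B$ consists of split points with
$$|\alpha|\ge\|\alpha\|/C\ge2|\gamma|,\qquad|\beta|\ge\|\beta\|/C\ge2|\gamma|.\tag{6}$$
Define
$$w_1=\frac{|\gamma|}{\|\alpha\|}+\frac{|\gamma|}{\|\beta\|}\le\frac2L,\qquad w_2=|k(G)|\max\{|q(Q)|,|q_1|,\dots,|q_4|\},\qquad w=w_1+w_2.$$
At a split point, (5) vanishes for some $h\in(-1,1)$. By (6), $\alpha$ and $\beta$ have opposite signs at each point of $\mathcal B$, and
$$\log|\beta/\alpha|-\sigma=O(w)\quad\text{on }\mathcal B.\tag{7}$$

*Step 2: nearly constant scores.* Suppose $|\sigma-\sigma^*|\le\Delta$ on $\mathcal B$ for a constant $\sigma^*$. We claim that
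$$s=\sigma^*+O(\Delta),\qquad w_2=O(\Delta/L).\tag{8}$$
All coefficients of $\sigma-\sigma^*$ are $O(\Delta)$, and its constant coefficient is $s-\sigma^*$. Its quadratic part in $\tau_1,\dots,\tau_4$ is $(\sum q_i\tau_i)(\sum k_i\tau_i)$. The coefficient norm of a product of two such forms is at least an absolute constant times the product of their norms. Thus $q_ik_j=O(\Delta)$ for all $i,j$. The coefficient of $\tau_i/\tau_0$ is $q(Q)k_i+\iota k_1q_i$, so also $q(Q)k_i=O(\Delta)$. One of $k_3,k_4$ equals $Lk(G)$, which proves (8).

By (6), $\log|\beta/\alpha|$ is within $O(1)$ of a constant on $\mathcal B$. Equations (7) and (8) then give $w_2=O((1+w)/L)$. It follows that $w=O(1/L)$.

*Step 3: the ratio $\beta/\alpha$ is nearly constant.* Let $\Lambda$ be the largest of the eight numbers $|v(a_i)|,|v(b_i)|$. Since $Q=a_1$, on $\mathcal B$ we have
$$|\alpha|+|\beta|=|\alpha-\beta|=\Big|\frac{v(Q)}{\tau_0}+\sum_i\tau_iv(a_i-b_i)\Big|=O(\Lambda).$$
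So $\|\alpha\|,\|\beta\|=O(\Lambda)$. Assume $\Lambda=|v(b_i)|$; in the other case exchange $\alpha$ and $\beta$ and negate $\sigma$ in this step. Primes denote derivatives in $\tau_i$. The numbers $\alpha'$ and $\beta'$ are constants, and $|\beta'|=\Lambda$.

Take any line of $\mathcal B$ in direction $i$. On four of its seven points $\beta$ has one sign, and hence so does $\alpha$. Both functions are affine on the line, so neither vanishes between these points. The score $\sigma$ is at most quadratic on the line. Taking the third divided difference of (7) gives an intermediate point at which
$$(\beta'/\beta)^3-(\alpha'/\alpha)^3=O(w).$$
There $|\beta/\beta'|=O(1)$. The inequality $|x^3-y^3|\ge\frac34x^2|x-y|$ yields $\beta'/\beta-\alpha'/\alpha=O(w)$, and so
$$\beta'\alpha-\alpha'\beta=O(w\|\alpha\|\|\beta\|).$$
The left side is constant along the line. Dividing by $\beta'\alpha$ at any of the seven points gives
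$$1-\frac{\alpha'}{\beta'}\cdot\frac\beta\alpha=O(w).$$
Since $w=O(1/L)$, we get $\alpha'\ne0$ and $\log|\beta/\alpha|=\sigma^*+O(w)$, where $\sigma^*=\log|\beta'/\alpha'|$. This constant does not depend on the line, so the estimate holds on all of $\mathcal B$.

*Step 4: the equation.* By (7) and Step 3, we may use (8) with $\Delta=O(w)$. Thus $w_2=O(w/L)$, which implies $w\le2w_1$, and $s=\sigma^*+O(w_1)$. If $\gamma=0$, then $w_2=0$ and (5) does not depend on $h$. Hence $\gamma\ne0$.

On $\mathcal B$ we now have $\log(-\beta/\alpha)=s+O(w_1)$. Therefore
$$|e^s\alpha+\beta|=O(w_1)\min\{e^s|\alpha|,|\beta|\}=O\big(|\gamma|(1+e^s)\big).$$
Subtract the values at two points of $\mathcal B$ that differ only in $\tau_2$. This gives $L\,|e^sv(A)+v(B)|=O(|\gamma|(1+e^s))$. Since $\rho=e^s$, the lemma follows. □

**Lemma 3** (Test Lemma). *One can compute $\delta_1=2^{-\mathrm{poly}(p,1/\varepsilon)}$ with the following property. If at least an $\varepsilon/4$ fraction of the tests hold within $\delta_1$, then $x/\|x\|_\infty$ satisfies the hypotheses of Lemma 1(c).*

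*Proof.* Here $O(\cdot)$ hides computable factors $2^{\mathrm{poly}(p,1/\varepsilon)}$, independent of $\Theta$ and $\delta_1$. We take $\delta_1$ small relative to these factors and to $\delta_0$. The hypothesis implies $x_m\neq0$ and is invariant under scaling $v$. So assume $\|x\|_\infty=|x_{f^*}|=1$, and put $\Delta=\delta_1|x_m|$.

Call $(i,j)$ *rich* if the test $(i,j,l)$ holds for at least $m+1$ values of $l$. Among the triples whose tests hold, discard those for which $(i,j)$ is not rich. Then discard those whose pair $(j,l)$ remains with at most two values of $i$. These steps remove at most a fraction $m/T_2+2/T_1$ of all triples. Since
$$m/T_2+(p+2)/T_1=\varepsilon/8<\varepsilon/4,$$
the remaining triples use at least $p+1$ values of $j$.

Fix a rich pair. Write $Z=Z^{ij}$, let $\|Z\|$ be its largest absolute entry, and put $c_l=((4l)^{-g})_{g=0}^m$. Group 2 at $f^*$ gives $\|Z\|\ge1/2$. For each $l$ whose test holds, Group 1 at $f^*$ gives $\rho\le2\|Z\|+(1+\rho)/2$, so $1+\rho\le8\|Z\|$. Hence
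$$Zc_l=\rho x+O(\Delta\|Z\|).$$
Any $m+1$ of the vectors $c_l$ form a Vandermonde matrix whose inverse has entries $O(1)$. Thus $Z=x\xi^\top+O(\Delta\|Z\|)$ for some vector $\xi$. Since $Z$ is symmetric, comparing row $f^*$ with column $f^*$ gives $\xi=\chi x+O(\Delta\|Z\|)$ for a scalar $\chi$. Consequently $|\chi|\ge\|Z\|/2\ge1/4$ and
$$Z/\chi=xx^\top+O(\Delta).$$
Substituting in Group 3, and in Groups 2 and 1 at $f^*$, yields
$$F(x)=O(\Delta),\qquad x_{\pi(i,j)}=1/\chi+O(\Delta),\qquad\rho/\chi=c_l^\top x+O(\Delta).\tag{9}$$

The first estimate gives $|F(x)|\le\delta_0|x_m|$. By Lemma 1(b), $|c_l^\top x|\ge2/3-1/3=1/3$, so the third gives $\rho\ge|\chi|/4\ge1/16$. Dividing the third by $\rho$ and using the second, we obtain
$$x_{\pi(i,j)}=\big(c_l^\top x\;e^{-\mu_{jl}\kappa_j}\big)\exp\big((i\lambda_1+i^2\lambda_2)\kappa_j\big)+O(\Delta).$$
The first factor does not depend on $i$. Each remaining $j$ has an $l$ with three remaining values of $i$, and (2) follows. □

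To finish soundness, note that a probe's residual is a polynomial in $u$ of degree less than $J$. Its coefficients are the residuals of the test. Interpolation gives $\delta_2=2^{-\mathrm{poly}(p,1/\varepsilon)}$ such that a test holds within $\delta_1$ whenever $J$ of its probes hold within $\delta_2$. Set $L=M^{c_1}/\delta_2$. This integer has polynomially many bits, so the dataset can be built in polynomial time.

Suppose $\mathrm{adv}(\Theta)\ge\varepsilon$, and take a maximizing column and threshold. A pair that is not split contributes zero to the advantage. So at least an $\varepsilon$ fraction of all pairs are split, and at least an $\varepsilon/2$ fraction of the probes satisfy the hypothesis of Lemma 2. The fraction of tests that hold within $\delta_1$ is then at least $\varepsilon/2-J/T_3=\varepsilon/4$. By Lemmas 3 and 1(c), $\phi$ is true.

### 3.3 COMPLETENESS

**Lemma 4** (Completeness). *If $\phi$ is true, then $\mathcal D_{\phi,\varepsilon}$ has an exact fit.*

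*Proof.* Take $x,\lambda_1,\lambda_2,r,\kappa_j$ from Lemma 1(a). Then $c_l^\top x\ge2/3$, and we may set
$$Z^{ij}=\frac{xx^\top}{x_{\pi(i,j)}},\qquad\mu_{jl}=\frac1{\kappa_j}\log\frac{c_l^\top x}{r}.$$
The odds of test $(i,j,l)$ are $\rho=c_l^\top x/x_{\pi(i,j)}$. All three groups hold exactly, and so does every probe. Divide $x$ and all $Z^{ij}$ by $x_m$. This preserves the equations and makes $v(G)=1$. For each probe put $v(H)=-\rho$ and $v(H')=-1/\rho$. Let each of the three rows vanish outside the coordinates of its own kind.

Both columns of (3) then have score $(q(Q)/\tau_0)(\tau_0k(K))=\log\rho$. Each direction satisfies $\rho\,v(a_i)+v(b_i)=0$, and $v(Q)=v(K)=0$. By (1), both outputs equal $h$. □

### 3.4 MEMBERSHIP IN $\exists\mathbb R^<_{\exp}$

Scale the tokens to integers, and write $X_t=[a_t,b_t]$ with score $s_t$ as in (1). Advantage at least $\varepsilon$ means that, for some column, sign, and threshold, at least $R=\lceil N(1+\varepsilon)/2\rceil$ of the inequalities
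$$I_t:\qquad\pm y_t\big(e^{s_t}(v(a_t)-\theta)+v(b_t)-\theta\big)>0$$
hold. This is so exactly when there are reals $\ell_t<1$ with $\sum_t\ell_t>R-1$ and $(\ell_t<0)\vee I_t$ for every $t$. Quantifying $\Theta,\theta,\ell$ and taking the disjunction over columns and signs gives a strict sentence of polynomial size. Hardness for a general rational $\varepsilon$ follows by running the reduction with $1/\lceil1/\varepsilon\rceil$. This proves Theorem 1.

## 4 TRAINING ANY TRANSFORMER REDUCES TO WEAK FITTING

A *loss circuit* has real inputs and gates for rational constants, $+$, $-$, $\times$, $\max$, $\exp$, and $\log$. It is defined where every logarithm has a positive argument. Reciprocals and square roots of positive numbers are available through $\exp$ and $\log$.

Consider a transformer of any depth and width, with softmax attention, layer normalization, and ReLU, sigmoid, or SwiGLU units. Its squared or cross-entropy loss on rational data is a polynomial-size loss circuit in its weights.

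**Theorem 2** (Weak fitting is universal). *Fix a rational $\varepsilon\in(0,1]$. Given a loss circuit $\mathcal L$ and a rational $\ell$, one can construct in polynomial time a labeled dataset with two properties. If $\inf\mathcal L<\ell$, it has an exact fit. From any $\Theta$ with $\mathrm{adv}(\Theta)\ge\varepsilon$, one obtains an input $z$ with $\mathcal L(z)<\ell$ using a constant number of arithmetic operations on entries of $W_{\rm V}$ per coordinate.*

*Proof.* Let the gates, including the inputs, be $z_1,\dots,z_d$ in topological order, with output $z_d$. Treat them as variables, and add a variable $\eta$ with $0<\eta<1/10$. Put $\nu=\eta^{2d+2}$. Require that $|z_i|<1/\eta$, that each argument of $\log$ exceeds $\eta$, that each gate equation has error less than $\nu$, and that $z_d<\ell-\eta$.

These conditions form a strict sentence $\phi$. For $z_i=\log z_a$ we write $e^{z_i-\nu}<z_a<e^{z_i+\nu}$. For $z_i=\max(z_a,z_b)$ we write
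$$(z_a<z_i+\nu)\wedge(z_b<z_i+\nu)\wedge\big((z_i<z_a+\nu)\vee(z_i<z_b+\nu)\big).$$

If $\inf\mathcal L<\ell$, exact gate values and a small $\eta$ satisfy $\phi$. Conversely, compare a witness with the exact evaluation at its inputs. A gate amplifies an error of at most $\eta^2$ by a factor of at most $4/\eta$. By induction, gate $i$ is defined and has error at most $\eta^{2(d-i)+2}$. So the true loss is below $\ell$.

Apply Theorem 1 to $\phi$. Its soundness proof ends with the explicit witness of Lemma 1(c), which gives the second property. □

## 5 WEAK FITTING NEEDS TOWER-SIZE WEIGHTS AND DECIDES $\mathbb R_{\exp}$

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=\exp(\mathrm{tow}(k))$.

**Theorem 3** (Tower-size weights). *For every $k$ and every $\varepsilon$ as in Theorem 1, there is a labeled dataset of size $\mathrm{poly}(k,1/\varepsilon)$ that has an exact fit and the following property. Whenever $\mathrm{adv}(\Theta)\ge\varepsilon$, two nonzero entries of $W_{\rm V}$ have ratio at least $\mathrm{tow}(k)$ in absolute value.*

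*Proof.* Apply Theorem 1 to the true sentence $0<\exp(\cdots\exp(1)\cdots)$ with $k$ exponentials. If $\mathrm{adv}(\Theta)\ge\varepsilon$, the soundness proof and Lemma 1(c) give $x_m\ne0$ and $|x_0/x_m|\ge\mathrm{tow}(k)$. □

One of these entries has a logarithm of magnitude at least $\mathrm{tow}(k-1)/2$. Even its floating-point exponent takes $\Omega(\mathrm{tow}(k-2))$ bits. Thus no elementary-time algorithm outputs rational or floating-point weights with 51% accuracy on all data that have an exact fit. By Proposition 1, the same is true for mean squared loss $0.99$.

**Theorem 4** (Equivalence with Tarski's problem). *Fix a rational $\varepsilon\in(0,1]$. Some algorithm distinguishes labeled datasets with an exact fit from those on which every $\Theta$ has advantage below $\varepsilon$ if and only if the first-order theory of $\mathbb R_{\exp}$ is decidable.*

One direction follows from Section 3.4. For the other, Theorem 1 turns the algorithm into a decision procedure for strict sentences. Appendix B shows that this suffices for the whole theory.

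## 6 CONCLUDING REMARKS

NP-hardness says that the smallest attention head can encode Boolean search. Our results show that it encodes the training of arbitrary transformers, and that the encoding survives down to any constant advantage over guessing.

**Bounded weights.** If weights are restricted to magnitude $2^{\mathrm{poly}}$, rounding places the squared-loss gap problem in NP. Hardness beyond NP therefore depends on unrestricted weights. Our input entries also use polynomially many bits, whereas those of Anonymous (2026) come from a fixed alphabet. We have not obtained the optimal gap with a fixed alphabet.

**Wider heads.** Theorem 1 extends to every fixed value dimension by repeating the labels. Step 2 of the Probe Lemma uses the factorization (4), so it needs key dimension one. We leave larger key dimensions and several heads open.

## REFERENCES

Mikkel Abrahamsen, Linda Kleist, and Tillmann Miltzow. Training neural networks is $\exists\mathbb R$-complete. In *NeurIPS*, 2021.

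Anonymous. Training a 2-token attention is NP-hard. Submitted to ICLR 2027, 2026.

Daniel Bertschinger, Christoph Hertrich, Paul Jungeblut, Tillmann Miltzow, and Simon Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. In *NeurIPS*, 2023.

Avrim Blum and Ronald L. Rivest. Training a 3-node neural network is NP-complete. In *NIPS*, 1988.

Joseph Dorfer, Benedikt Hahn, Jeremy C. Kirn, Tillmann Miltzow, and Birgit Vogtenhuber. Hardness of approximation in $\exists\mathbb R$: Collinearity logic, order types, and stretchability. arXiv:2612.05853, 2026.

Paul Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.

Vitaly Feldman, Parikshit Gopalan, Subhash Khot, and Ashok Kumar Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2), 2009.

Pengbin Feng. Arithmetic tensor geometry and the cost of sharing information. arXiv:2612.21913, 2026.

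Rosario Gennaro, Craig Gentry, Bryan Parno, and Mariana Raykova. Quadratic span programs and succinct NIZKs without PCPs. In *EUROCRYPT*, 2013.

Venkatesan Guruswami and Prasad Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39(2), 2009.

Teemu Hankala, Miika Hannula, Juha Kontinen, and Jonni Virtema. Complexity of neural network training and ETR: Extensions with effectively continuous functions. In *AAAI*, 2024. arXiv:2305.11833.

Subhash Khot and Rishi Saket. On the hardness of learning intersections of two halfspaces. *Journal of Computer and System Sciences*, 77(1), 2011.

Angus Macintyre and A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, pp. 441–467. A K Peters, 1996.

Nicholas Schachter. Transformers speak base-2: Attention training and the existential theory of $(\mathbb R,2^x)$. SSRN preprint, 2026.

Marcus Schaefer and Daniel Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60(2), 2017.

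Jack Stade. Probabilistically checkable proofs for the existential theory of the reals. arXiv:2605.23517, 2026.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.

## A THE NORMAL FORM

*Proof of Lemma 1.* We first reduce the formula to one inequality. Associate $t_2-t_1$ with an atom $t_1<t_2$. If $g_1,g_2$ are associated with two subformulas, use
$$a^2g_1+b^2g_2\qquad\text{and}\qquad1-(a^2g_1-1)^2-(b^2g_2-1)^2$$
for their disjunction and conjunction, with new variables $a,b$ each time. By induction, a subformula holds exactly when its new variables can make its expression positive.

Let $g$ be the final expression. Take a circuit for $a_*^2g$, where $a_*$ is one more input. Add a dummy input and unused exponential gates that read it, so that there are exactly $p$ exponential gates, at least one of them unused. List all gates in topological order as $z_1,\dots,z_d$, with output $z_d$. Write the exponential gates as $z_{\mathrm{out}(b)}=\exp z_{\mathrm{in}(b)}$ for $b\in[p]$.

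**Construction.** Put
$$D=3d+9,\qquad N_0=2(p+1)T^{p+2},\qquad N_1=2N_0+4D.$$
The *free* variables are $\xi_0,\dots,\xi_p$ and a variable $\zeta_i$ for each gate that is not exponential. The *derived* variables include
$$\eta=\xi_0^2/100,\qquad\omega=\eta^D,\qquad\zeta_{\mathrm{out}(b)}=\eta^2+\xi_b^2,\qquad x_m=\eta^{N_1}.$$
We intend $z_i=\zeta_i/\eta$. With this notation, define
$$(w_0,w_0')=(1+\omega^2,\,1+\omega),\qquad(w_b,w_b')=(1+\omega z_{\mathrm{in}(b)},\ z_{\mathrm{out}(b)})\quad(b\in[p]).$$
The quantities $\eta w_b$ and $\eta w_b'$ are polynomials in the earlier variables, and we add them as derived variables. We also add
$$x_{\pi(i,j)}=\eta^{N_0}\prod_{b=0}^pw_b^{\,ij^b}(w_b')^{i^2j^b}.\tag{10}$$
Since $N_0\ge(i+i^2)\sum_bj^b$, this is a monomial of degree $N_0$ in $\eta$, the $\eta w_b$, and the $\eta w_b'$. Repeated squaring supplies polynomially many intermediate derived variables. Each derived variable is then a sum of at most two monomials in earlier variables, of degree at most two and with coefficients in $[-1,1]$.

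Impose these defining equations, together with the following checks:

- $\zeta_i=\eta$ for a gate with constant value $1$;
- $\zeta_i=\zeta_a\pm\zeta_b$ for a gate $z_i=z_a\pm z_b$;
- $\eta\zeta_i=\zeta_a\zeta_b$ for a gate $z_i=z_az_b$;
- $\zeta_d=\eta$.

For every variable $y$ so far, add a variable $\bar y$ and the equation $y^2+\bar y^2=1$. Homogenize all equations to degree two with $x_0$, and number the variables so that $x_m$ is last. This defines $\mathcal F$.

**Proof of (a).** Fix inputs with $g>0$. For small $\eta>0$, put $\lambda_1=1$ and $\lambda_2=\log(1+\omega)/\log(1+\omega^2)$. Evaluate the circuit with $(1+\omega z)^{\lambda_2}$ in place of $\exp z$. This function tends to $\exp z$ locally uniformly as $\eta\to0$. So $g$ remains positive, and we choose $a_*=g^{-1/2}$ to make the output $1$.

As $\eta\to0$, all gates stay bounded and all exponential gates stay bounded away from zero, uniformly for dummy inputs in $[0,1]$. For small $\eta$ we can therefore choose real $\xi_0,\dots,\xi_p$, and every free or derived variable lies in $[-1,1]$. All equations are then solvable with $x_0=1$ and $x_m>0$.

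We have $w_b'=w_b^{\lambda_2}$ for $0\le b\le p$. So (10) has the required form, with $r=\eta^{N_0}$ and $\kappa_j=\sum_bj^b\log w_b$. Each $\kappa_j$ is strictly increasing in the dummy input. Avoiding finitely many values of that input makes every $\kappa_j$ nonzero.

**Proof of (b).** If a variable other than $x_0$ has absolute value $1$, its equation $y^2+\bar y^2=x_0^2$ gives $x_0^2\ge1/2$.

**Proof of (c).** Here $O(\cdot)$ hides computable factors $2^{\mathrm{poly}(p,T)}$, independent of $x$ and $\delta_0$. Choose $\delta_0$ so that every factor $O(\delta_0)$ below is at most $1/4$.

Divide $x$ and each $r_j$ by $x_0$, and put $\gamma=x_m/x_0$. By (b), all variables now have absolute value at most $3/2$. The equations and (2) have error $O(\delta_0)|\gamma|$.

Keep the free variables and recompute the derived variables exactly. While the accumulated change is at most $1/2$, all values are bounded by $2$, so each step increases the error bound by at most an absolute constant factor. By induction, every variable changes by $O(\delta_0)|\gamma|$. Applied to $x_m$, this gives $|\gamma|\le2\eta^{N_1}$. Since $\gamma\neq0$, we have $0<\eta\le1/25$. From now on we use the recomputed values. The checks and (2) hold with error $O(\delta_0)\eta^{N_1}$.

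Put $z_i=\zeta_i/\eta$. Then $|z_i|\le\eta^{-2}$, $w_b\ge1/2$, and $w_b'\ge\eta$. So $x_{\pi(i,j)}\ge\eta^{2N_0}$, and (2) has relative error $O(\delta_0)\omega^4$. In particular $r_j>0$. Define
$$U(j)=\sum_{b=0}^pj^b\log w_b,\qquad U'(j)=\sum_{b=0}^pj^b\log w_b'.$$
Taking logarithms in (2) and (10) gives
$$(N_0\log\eta-\log r_j)+i\,\big(U(j)-\lambda_1\kappa_j\big)+i^2\big(U'(j)-\lambda_2\kappa_j\big)=O(\delta_0)\omega^4.$$
This holds for three values of $i$, so the coefficients of $i$ and $i^2$ are $O(\delta_0)\omega^4$.

Choose $(n_1,n_2)$ with $\max(|n_1|,|n_2|)=1$ and $n_1\lambda_1=n_2\lambda_2$. The polynomial $n_1U-n_2U'$ has degree at most $p$ and is $O(\delta_0)\omega^4$ at $p+1$ integers in $[T]$. Hence
$$|n_1\log w_b-n_2\log w_b'|\le\omega^4\qquad(0\le b\le p).\tag{11}$$
Since $\log w_0'-\log w_0>\omega^4$, the case $b=0$ excludes $|n_2|=1$. We may thus assume $n_1=1$. The same case, with $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, gives
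$$1-\omega\le\frac{1-\omega/2}{1+\omega^2}\le\frac\omega{n_2}\le\frac1{1-3\omega^2/2}\le1+\omega.$$
For $b\ge1$ put $z=z_{\mathrm{in}(b)}$. Then $|\omega^{-1}\log w_b-z|\le\omega z^2$, and (11) yields
$$|\log z_{\mathrm{out}(b)}-z|\le(1+\omega)(\omega z^2+\omega^3)+\omega|z|\le\eta^{D-5}.$$
It follows that $|z_{\mathrm{out}(b)}-\exp z|\le\eta^{D-8}$. By the checks, every arithmetic gate equation and the equation $z_d=1$ also have error at most $\eta^{N_1-2}\le\eta^{D-8}$.

Let $z_i^*$ be the exact gate values at the same inputs. Each gate amplifies an error of at most $1$ by a factor of at most $4\eta^{-2}$. By induction,
$$|z_i-z_i^*|\le\eta^{D-8-3i}\le\eta.$$
Thus $z_d^*\ge1-2\eta>0$. So $g>0$, and the inputs contain a witness for $\phi$. In the original homogeneous variables, each input equals $100\,\zeta_ix_0/\xi_0^2$. Finally, $|z_i^*|\le\eta^{-3}\le1/|\gamma|=|x_0/x_m|$ for every gate, and hence for every term of $\phi$. □

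## B STRICT SENTENCES SUFFICE FOR DECIDABILITY

*Proof of Theorem 4.* Let $\mathcal E_n=\mathbb Z[z_1,\dots,z_n,e^{z_1},\dots,e^{z_n}]$. We use two published results.

1. If $F\in\mathcal E_n$ has a real zero, then some zero $z^*$ of $F$ satisfies $H(z^*)=0$ and $\det DH(z^*)\ne0$ for a tuple $H\in\mathcal E_n^n$ (Wilkie, 1996, Theorem 5.1).
2. If the set of $F\in\bigcup_n\mathcal E_n$ with a real zero is recursively enumerable, then the theory of $\mathbb R_{\exp}$ is decidable (Macintyre & Wilkie, 1996; see also Hankala et al., 2024).

Assume that strict sentences are decidable. Given $F\in\mathcal E_n$, enumerate all choices of a tuple $H\in\mathcal E_n^n$, an invertible rational matrix $P$, a positive integer $C$, and an open Euclidean ball $B$ with rational center $o$ and rational radius $r$. Accept when

- $\|PH(o)\|<r/2$;
- no $z\in B$ has $\|I-P\,DH(z)\|_F>1/2$;
- no $z\in B$ has $F(z)^2>C\|H(z)\|^2$.

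After squaring norms and clearing denominators, each condition is a strict sentence or the negation of one. So each can be decided.

If the first two conditions hold, then $z\mapsto z-PH(z)$ is a contraction of the closed ball into $B$. Its fixed point is a zero of $H$ in $B$, and the third condition makes it a zero of $F$.

Conversely, suppose $F$ has a zero, and take $z^*$ and $H$ from the first result. Choose $P$ close to $DH(z^*)^{-1}$, then $r$ small, and then $o$ close to $z^*$. The first two conditions hold, and they give $\|PH(z)\|\ge\|z-z^*\|/2$ on $B$. Since $F$ is Lipschitz on $B$ and vanishes at $z^*$, the third holds for large $C$.

The procedure therefore accepts exactly the $F$ that have a real zero. The second result completes the proof. □
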